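# LOCAL MAXIMA OF UNBOUNDED LIKELIHOODS IN TAME MODELS

Claude

*Autonomous unpublished manuscript*

Consider a model built from semialgebraic functions, decaying exponentials, and powers whose unknown exponents lie in a compact range. For i.i.d. data with a density satisfying a mild moment condition, the log-likelihood ratio at every local maximizer is shown to be at most $-nh^2+O(\log n)$, even if the likelihood is unbounded; here $h$ is the Hellinger distance to the true density. Any local maximizer at least as high as the true parameter is therefore strongly consistent in this distance, at a rate that cannot be improved over the class. When there are no unknown exponents, the same holds for every root of the likelihood equations.

*Key words and phrases.* Consistency, unbounded likelihood, multiple roots, mixture densities, o-minimal structures.

**1. Introduction.** Let $f(x;\gamma)$, $\gamma\in\Gamma$, be a family of densities, and let $X_1,\dots,X_n$ be independent with density $f_*$. Write
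$$L(\gamma)=\sum_{i=1}^n\log f(X_i;\gamma),\qquad h^2(\gamma)=\int\Big(\sqrt{f(\cdot\,;\gamma)}-\sqrt{f_*}\Big)^2 .$$

For normal mixtures, Hathaway (1985) singled out two obstacles to the use of $L$. It is unbounded (Day, 1969). And although one local maximizer is consistent and efficient (Kiefer, 1978), the local theory does not say which one. Hathaway removed the first obstacle by bounding the ratios of the scales, and proved that the constrained global maximizer is consistent. He observed that other families can be treated in this way, once constraints have been found under which the integrability condition of Kiefer and Wolfowitz (1956) can be verified.

A common practice is simpler: disregard the singularities and keep the highest finite local maximum. This rule can fail in a model that has a consistent root (Kraft and Le Cam, 1956), and in elementary one-parameter families (Ferguson, 1982; Neal, 2008). The purpose of this paper is to justify it in a large class of models, called *tame*, whose members can be recognized from the formula for the density. Under a moment condition on the data, with probability at least $1-\delta$,
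$$L(\gamma)-\sum_{i=1}^n\log f_*(X_i)\le -nh^2(\gamma)+C\log(n/\delta)\tag{1.1}$$
at all local maximizers simultaneously. The inequality needs no envelope, identifiability, continuity in $\gamma$, or boundedness of $L$. Compactness is required only of unknown exponents, such as degrees of freedom. Arbitrary semialgebraic constraints on the other parameters are allowed, but none is needed. A spurious maximizer can thus gain only $O(\log n)$ from its spikes, while it pays $nh^2$ for its lack of fit.

The models are defined in Section 2. Section 3 contains the main step, a deterministic bound at local maximizers and stationary points. In Section 4 this gives (1.1), conditions under which a highest local maximizer exists and is consistent, and two senses in which the result is sharp.

**2. The models.** An *o-minimal structure* is a collection of subsets of Euclidean spaces, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its subsets of the line are finite unions of points and intervals. A function is definable if its graph is. The structure is *polynomially bounded* if each definable function of one variable is $O(s^N)$ as $s\to\infty$ for some $N$.

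One polynomially bounded structure is fixed throughout, and $\mathbb F$ denotes the field of exponents $\lambda$ for which $s^\lambda$ is definable. The reader may take "definable" to mean "semialgebraic," in which case $\mathbb F=\mathbb Q$.

Let $\Gamma=\Theta\times\mathcal N$, where $\Theta\subset\mathbb R^p$ is definable and $\mathcal N$ is a compact box inside an open box $\mathcal N^\circ\subset\mathbb R^k$. The case $k=0$, with no unknown exponents, is allowed. The model is *tame* if, for $x\in\mathbb R^q$,
$$f(x;\theta,\nu)=\sum_{j=1}^m A_j\,G_{j1}^{\nu_1}\cdots G_{jk}^{\nu_k}\,e^{-Q_j}\,U_j(D_j,\nu)\tag{2.1}$$
and the following conditions hold.

- (T1) $A_j\ge0$, $G_{jl}>0$, $Q_j\ge0$ and $D_j\in[1,2]^d$ are definable functions of $(x,\theta)$. The function $U_j$ is positive and $C^2$ on $[1,2]^d\times\mathcal N^\circ$.
- (T2) For all $\theta\in\Theta$ and $\nu\in\mathcal N^\circ$, (2.1) is a probability density with respect to a $\sigma$-finite Borel measure $\omega$.
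- (T3) On $\mathbb R^q\times\Gamma$, $f$ is definable in some o-minimal structure, which need not be polynomially bounded.

In the semialgebraic case, (T3) holds whenever the $U_j$ are built from semialgebraic functions, exponentials, the normal distribution function and analytic functions on compact boxes (Speissegger, 1999).

With $k=0$ and $U_j=1$, the class contains finite mixtures of multivariate normal or Cauchy densities, mixtures of factor analyzers, and switching regressions. For regressions, $\omega$ is the product of the covariate law and Lebesgue measure.

With $k>0$, it contains Student mixtures with unknown degrees of freedom, the kernel being written as $(1+|z|^2)^{-(q+\nu)/2}$. It also contains gamma densities with unknown shape and threshold, beta densities with unknown shapes and endpoints, and mixtures of these.

The factors $U_j$ accommodate normalizing constants and logistic or softmax weights, because $e^{-y}$, $y\ge0$, is a smooth function of $1+1/(1+y)\in[1,2]$. Tameness is preserved when $\Theta$ is replaced by a definable subset, such as Hathaway's constraint set.

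A penalty may be included. From now on
$$L(\gamma)=\log\pi(\theta)+\sum_{i=1}^n\log f(X_i;\gamma),\qquad \pi(\theta)=\sum_{j=1}^mA_{0j}(\theta)e^{-Q_{0j}(\theta)},$$
with $A_{0j},Q_{0j}\ge0$ definable. The ordinary likelihood corresponds to $\pi=1$.

Let $L$ be finite at $\gamma=(\theta,\nu)$. Call $\gamma$ a *local maximizer* if $\theta$ locally maximizes $L(\cdot,\nu)$ on $\Theta$. Nothing is required of $\nu$, so joint local maximizers are included. Call $\gamma$ *stationary* if $L(\eta,\nu)\le L(\theta,\nu)+o(|\eta-\theta|)$ as $\eta\to\theta$ in $\Theta$. Stationary points include all roots of the likelihood equations.

The true law $P$ need not belong to the model. It is assumed to have a density $f_*$ with respect to $\omega$ and a Lebesgue density $p_*$ such that, for some $\varepsilon>0$ and $K\ge1$,
$$E\{|X|^\varepsilon+p_*(X)^\varepsilon+f_*(X)^{-\varepsilon}\}\le K.\tag{2.2}$$
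When $\omega$ is Lebesgue measure, Hölder's inequality shows that this holds for every bounded density with a finite moment of some positive order.

The general theorems of Wald (1949) and Kiefer and Wolfowitz (1956) rest on integrable envelopes. The inequality of Wong and Shen (1995), which is the closest in form to (1.1), rests on bracketing entropy. These hypotheses fail for the unbounded likelihoods considered here. Nguyen, Westerhout and Guo (2026) use o-minimality to obtain rates for empirical optimization, again with an envelope.

For mixtures, Redner and Walker (1984) treat maximizers over compact sets. Tanaka (2009), Chen and Tan (2009) and Coretto and Hennig (2023) treat global maximizers under particular constraints or penalties; see Chen (2017) for a review. Baraud, Birgé and Sart (2017) dispense with envelopes by replacing the likelihood with another criterion. I know of no published general bound covering all local maximizers of an unbounded likelihood.

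**3. The geometry of a stationary point.** The following standard facts are used (van den Dries, 1998): $C^2$ cell decomposition, dimension theory, definable choice, uniform bounds on numbers of components in a definable family, and finiteness of the Vapnik–Chervonenkis (VC) dimension of such a family.

Polynomial boundedness enters through the preparation theorem of van den Dries and Speissegger (2002). It states that the domain of a definable function $g(y,t)$, $t\in\mathbb R$, is a finite union of definable sets on each of which
$$g(y,t)=a(y)\,|t-\zeta(y)|^\lambda\,\chi(y,t),\qquad t\ne\zeta(y),\quad \tfrac12\le\chi\le2,\tag{3.1}$$
with $a,\zeta$ definable and $\lambda\in\mathbb F$.

The plan is to show that the very large and very small factors in the likelihood behave like monomials in a few quantities which can be varied freely. Stationarity then forces the gains and losses from these factors to balance. Related ideas occur in work on logarithmic limit sets (Alessandrini, 2013) and asymptotic critical values (Kurdyka, Orro and Simon, 2000). The additional difficulty here is that the number of functions grows with $n$, while the constants must not.

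For $t\in(0,\infty)^r$ write $t^e=\exp(e\cdot\log t)$. Given a finite set $H\subset\mathbb F^r\setminus\{0\}$, signs $\iota\in\{\pm1\}^H$ and $c>0$, define the *chamber*
$$\Omega(\iota,c)=\{t:\ \iota_e\,e\cdot\log t>c\ \text{ for all }e\in H\}.$$
A nonempty chamber is open, and its logarithm contains arbitrarily large cubes.

LEMMA 3.1. (a) *Let $g(y,t)$, $t\in(0,\infty)^r$, be definable. There are finite sets $H$ and $E\subset\mathbb F^r$ with the following property. For each $y$ and $\iota$, and all large $c$, on $\Omega(\iota,c)$ either $g(y,\cdot)=0$, or $g(y,\cdot)$ has constant sign and $|g|/t^e$ is bounded away from $0$ and $\infty$ for some $e\in E$.*

(b) *If $\psi(y,s)\ge0$ is definable, finite and nondecreasing in $s\ge1$, then $\psi(y,s)\le B(y)s^N$ for some integer $N\ge0$ and definable $B\ge1$.*

PROOF. (a) Use induction on $r$, the case $r=0$ being trivial. Write $t=(t',t_r)$, prepare $g$ in $t_r$ as in (3.1), and refine the pieces to a cell decomposition. Apply the induction hypothesis to the functions $a$ and $\zeta$, to the functions bounding the cells in the direction $t_r$, and to the indicators of the base cells. Extend these functions by zero where necessary. Let $H'$ and $E'$ be the unions of the resulting sets, and put
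$$H=\{(e,0):e\in H'\}\cup\{(-e,1):e\in E'\}.$$
On a chamber with $c$ large, $(y,t')$ stays in one base cell. Each $\zeta$ and each bounding function has constant sign there, and its modulus is either below $t_r/2$ throughout or above $2t_r$ throughout. The chamber therefore lies in one cell, and $|t_r-\zeta|$ is comparable to $t_r$ or to $|\zeta|$. Now use (3.1).

(b) By (a) with $r=1$, there is an $N\ge0$ such that $\psi(y,s)=O(s^N)$ for each $y$. Take $B(y)=1+\sup_{s\ge1}s^{-N}\psi(y,s)$. □

LEMMA 3.2. *Let $Z(y,s)\subset(0,\infty)^r$, $r\ge1$, be a definable family, nondecreasing in $s\ge1$. There are a finite set $H$, an integer $N$ and a definable $B$ with the following property. If $Z(y,s)$ has a point $t$ with $|e\cdot\log t|>\log(B(y)s^N)$ for all $e\in H$, then some $Z(y,s')$ contains a nonempty chamber.*

PROOF. Apply Lemma 3.1(a) to the indicator of $Z$, taking $H$ nonempty. For large $c$, $Z(y,s)$ either contains or misses $\Omega(\iota,c)$. Call $\iota$ *bad* for $y$ if no $Z(y,s)$ contains any $\Omega(\iota,c)$. This is a definable condition.

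Let $\psi(y,s)$ be the supremum of $\min_{e\in H}t^{\iota_ee}$ over bad $\iota$ and $t\in Z(y,s)$, with $\sup\emptyset=0$. It is finite and nondecreasing in $s$, so $\psi\le B(y)s^N$. The signs of a point as in the statement are therefore not bad. Its chambers are nonempty, since they contain its large powers. □

The next lemma is known; see Basu (2010) and Chernikov, Galvin and Starchenko (2020). A proof of the form needed here is short.

LEMMA 3.3. *Let $S_x\subset\mathbb R^d$ be a definable family. There are finitely many definable families $T_y$ such that, for any finite nonempty index set $F$, the set $\bigcap_{x\in F}S_x$ is a union of sets $T_y$ with $y$ a tuple of elements of $F$.*

PROOF. Use induction on $d$, the case $d=0$ being trivial. The fiber of $S_x$ over $\eta\in\mathbb R^{d-1}$ has boundedly many components. List them from left to right as $I(x,j,\eta)$, padding the list with empty sets.

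Let $(\eta_0,t_0)$ lie in the intersection, and choose $j_x$ with $t_0\in I(x,j_x,\eta_0)$. The intersection of these intervals equals that of two of them, with indices $x'$ and $x''$ say. For each $x\in F$, the point $\eta_0$ belongs to
$$\{\eta:\ I(x',j_{x'},\eta)\cap I(x'',j_{x''},\eta)\subset I(x,j_x,\eta)\}.$$
These sets belong to one definable family. Induction gives a set $T'$ containing $\eta_0$ and contained in all of them. Take
$$T=\{(\eta,t):\eta\in T',\ t\in I(x',j_{x'},\eta)\cap I(x'',j_{x''},\eta)\}.$$
The labels $j$ have finitely many values, so finitely many families suffice. □

Fix a sample $x_1,\dots,x_n$. Call a set *simple* if it is a member of a definable family whose parameter is a tuple of observations. The family must come from a finite list independent of $n$ and the sample. By Lemma 3.3, the class of unions of simple sets is closed under arbitrary intersections, and hence under complements. It is also closed under projections. Each operation enlarges the list in a way that does not depend on $n$.

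A *test* is a finite-valued definable function of a fixed number of observations. Given finitely many tests, the sample is *$M$-regular* if $M\ge\max(n,2)$ and every test is at most $M$ at every tuple of observations, repetitions allowed. Constants are tests, so $M$ may be assumed to exceed any given constant. In this section, $C$ and the constants in $O(\cdot)$ do not depend on $n$, $M$, $s$, the sample or the parameter point.

LEMMA 3.4. *Let finitely many definable functions $g_j(x,\theta)\ge0$ and a constant $N_0\ge1$ be given. There are finitely many tests and a finite set $E\subset\mathbb R$ with the following property. Let the sample be $M$-regular, $\theta\in\Theta$ and $s\ge M$. Let $b$ range over the pairs $(i,j)$ for which $g_b=g_j(x_i,\cdot)$ is positive at $\theta$. Then there are $r\le p$, $u\in\mathbb R^r$ and vectors $e_b\in E^r$ such that:*

(i) *$|\log g_b(\theta)-e_b\cdot u|\le C\log s$.*

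(ii) *If $e_b\ne0$, then $|\log g_b(\theta)|>N_0\log s$, and $\log g_b(\theta)$ has the sign of $e_b\cdot u$.*

(iii) *For each $l\le r$, there is a $C^2$ curve in $\Theta$, defined on an open interval and passing through $\theta$, along which every $g_b$ is $C^2$ and, at $\theta$,*
$$|(\log g_b)'-e_{bl}|\le1/s,\qquad|(\log g_b)''|\le1/s .$$

PROOF. Call a point of a definable set $V$ *smooth for $b$* if, near it, $V$ is a $C^2$ submanifold and $g_b|_V$ is $C^2$. The other points of $V$ form a definable set of smaller dimension. Start with $V=\Theta$. Whenever $\theta$ is not smooth for some $b$, replace $V$ by that smaller set. After at most $p$ steps this gives a simple set $V$ in which $\theta$ is smooth for every $b$.

Finite sets $H_r\subset\mathbb F^r\setminus\{0\}$ and constants $J_r$ will be chosen in the order $r=p+1,\dots,1$. Call a tuple $t=(g_{b_1},\dots,g_{b_r})$ *free* if
$$|e\cdot\log t(\theta)|>J_r\log s\quad\text{for all }e\in H_r.$$
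The empty tuple is free. Whenever Lemma 3.2 is applied in dimension $r$, its $H$ is included in $H_r$, its $B$ is added to the tests, and $J_r\ge N+1$ is required. Since $B\le M\le s$, a free tuple then satisfies the inequalities in that lemma.

For $r=p+1$, apply Lemma 3.2 to the sets $t(\Theta)\cap(0,\infty)^{p+1}$. They have dimension at most $p$ and contain no nonempty chamber. Hence no $(p+1)$-tuple is free.

Suppose $H_{r+1}$ and $J_{r+1}$ have been chosen. It suffices to choose $H_r$ and $J_r$ so that the conclusions hold whenever some $r$-tuple $t$ is free and no $(r+1)$-tuple is. Put $u=\log t(\theta)$. For each $b$ there is $(e',e'')\in H_{r+1}$ with
$$|e'\cdot u+e''\log g_b(\theta)|\le J_{r+1}\log s.$$
Include in $H_r$ every nonzero $e'$ occurring in $H_{r+1}$, and require $J_r\ge J_{r+1}$. Then $e''\ne0$. Set $e_b=-e'/e''$ and $\beta_b=g_b\,t^{-e_b}$. For an integer $J$ determined by $H_{r+1}$ and $J_{r+1}$,
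$$s^{-J}\le\beta_b(\theta)\le s^J.$$
This is (i), and (ii) follows if $J_r$ is large enough.

For (iii), fix $l$. Call the second-order jet of a $C^2$ curve in $V$ *$s'$-good* if, along it, $(\log t)'$ is the $l$th unit vector, $(\log t)''=0$, and
$$|(\log\beta_b)'|\le1/s',\qquad|(\log\beta_b)''|\le1/s'\qquad\text{for all }b.$$
An $s$-good jet at $\theta$ gives (iii). Let $Y$ consist of the pairs $(\eta,s')$, $s'\ge1$, such that

- $\eta\in V$ is smooth for every $b$, and every $g_b(\eta)$ is positive;
- $s'^{-J}\le\beta_b(\eta)\le s'^J$ for every $b$;
- there is no $s'$-good jet at $\eta$.

The conditions involving a single $b$ define simple sets. By the closure properties above, $Y$ is a union of simple sets, from a list that does not depend on $H_r$ or $J_r$.

Suppose $(\theta,s)\in Y$, and take a simple $Y_0\subset Y$ containing it. Apply Lemma 3.2 to the finitely many families of the form
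$$Z(y,s')=\{t(\eta):(\eta,s'')\in Y_0\text{ for some }s''\le s'\}\cap(0,\infty)^r,$$
where $y$ lists the observations defining $Y_0$ and $t$. This completes the choice of $H_r$ and $J_r$. Since $t$ is free, some $Z(y,s')$ contains a nonempty chamber $\Omega$.

Definable choice gives a map $\eta:\Omega\to V$ with $t(\eta(z))=z$, such that $|\log\beta_b(\eta(z))|\le J\log s'$ and no $\eta(z)$ admits an $s'$-good jet. This map and the functions $\beta_b\circ\eta$ are $C^2$ outside a relatively closed definable null set. By Fubini's theorem, $\log\Omega$ contains arbitrarily long segments parallel to the $l$th axis with only finitely many exceptional points.

On such a segment consider $\phi_b=\log\beta_b\circ\eta$, differentiated with respect to $\log z_l$. Both $e^{\phi_b}$ and $\phi_b'$ are definable functions of $z$. So the numbers of monotone pieces of $\phi_b$ and $\phi_b'$ are bounded independently of the segment. As $\phi_b$ is bounded, the set $\{|\phi_b'|>1/s'\}$ has bounded length. For the same reason, so has $\{|\phi_b'|\le1/s',\ |\phi_b''|>1/s'\}$. There are finitely many $b$, so a long enough segment has a nonexceptional point outside all these sets. There $\eta$ supplies an $s'$-good jet, a contradiction. Thus $(\theta,s)\notin Y$, which proves (iii). □

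The vector $u$ may be arbitrarily large, so a small value of $\sum c_be_b$ does not by itself bound $\sum c_be_b\cdot u$. The remedy is to use all levels $s$ together.

LEMMA 3.5. *In Lemma 3.4, fix $\theta$ and write $e_b(s)$ and $u(s)$ for the objects at level $s$. Suppose that $s_0\ge M$ and that real numbers $c_b$ satisfy $|\sum_bc_be_b(s)|=O(s^{-1/4})$ for all $s\ge s_0$. Then $\sum_bc_be_b(s_0)\cdot u(s_0)=O(1)$.*

PROOF. Put $T(s)=\sum_bc_be_b(s)\cdot u(s)$. By (i), the inner product of $(u(s),u(2s))$ with each vector $(e_b(s),-e_b(2s))$ is $O(\log s)$. These vectors come from a fixed finite set. Hence the projection of $(u(s),u(2s))$ on their span has norm $O(\log s)$, and
$$T(s)-T(2s)=O(s^{-1/4}\log s).$$
By (ii), $T(s)=0$ for large $s$. Sum over $s=s_0,2s_0,4s_0,\dots$. □

Return now to (2.1). Choose a closed box in $\mathcal N^\circ$ with rational vertices $\nu^\kappa$ whose interior contains $\mathcal N$. Every $\nu\in\mathcal N$ is a convex combination $\sum\lambda_\kappa\nu^\kappa$ with all $\lambda_\kappa\ge1/C$. If $k=0$, there is just one $\kappa$. The functions
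$$A_{j\kappa}=A_j\prod_lG_{jl}^{\nu_l^\kappa},\qquad R_j=1+Q_j$$
are definable, and the $j$th summand of (2.1) is $U_je^{-Q_j}\prod_\kappa A_{j\kappa}^{\lambda_\kappa}$. Put
$$W(\theta,s,t)=\{x:\ R_j(x,\theta)\le s\text{ and }A_{j\kappa}(x,\theta)>t\text{ for some }j,\kappa\}.$$
Section 4 will supply constants $v$ and $N_0\ge1$ for which, with high probability,
$$\text{at most $v$ observations lie in }W(\theta,s,s^{N_0}),\quad\text{for all }\theta\in\Theta,\ s\ge M.\tag{3.2}$$
Write $f_0=\pi(\theta)$ and $f_i=f(x_i;\gamma)$ for $i\ge1$.

THEOREM 3.6. *Given a tame model, $v$ and $N_0$, there are finitely many tests and a constant $C$ with the following property. Let the sample be $M$-regular and satisfy (3.2). Let $\gamma$ be a local maximizer or, if $k=0$, any stationary point. Then every set $I_0$ of at most $v$ indices is contained in a set $I\subset\{0,\dots,n\}$ such that*
$$0\in I,\qquad|I|\le C,\qquad\sum_{i\in I}\log f_i\le C\log M.$$

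PROOF. Call the summands of $f_i$ that are positive at $\gamma$ the *terms of row $i$*. Denote them by $F_a$, $a=(i,j)$, and put $w_a=F_a/f_i$ at $\gamma$. Row $0$ is treated as having $G=U=1$.

Call $a$ *active* if $w_a\ge1/(mR_a^2)$. The heaviest term of each row is active. Let $a^*$ maximize $R_a$ among active terms, and let $a^\circ$ be the heaviest term in its row. Set
$$\sigma=R_{a^*},\qquad s_0=(M\sigma)^8 .$$

*Step 1: the derivatives.* For $s\ge s_0$, apply Lemma 3.4 to the $A_{j\kappa}$, the $R_j$, the coordinates of the $D_j$, and the corresponding functions in $\pi$. Let $e_{a\kappa}$ be the vector attached to $A_{a\kappa}$, and put $e_a=\sum_\kappa\lambda_\kappa e_{a\kappa}$. By (i),
$$\log F_a=e_a\cdot u-Q_a+O(\log s).\tag{3.3}$$
By (ii), the zero vector is attached to each coordinate of $D_a$, and to $R_a$ when $R_a\le s$. Along the $l$th curve, therefore,
$$(\log F_a)'=e_{al}-R_a'+O(1/s),\qquad(\log F_a)''=-R_a''+O(1/s).$$
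Here $R_a'$ and $R_a''$ are $O(R_a/s)$ if $R_a\le s$, and $O(R_a)$ otherwise.

An inactive term has $w_aR_a<1/R_a$. Thus $w_aR_a\le\sigma$ for every term, and $w_aR_a<1/s$ when $R_a>s$. In both cases $w_aR_a'$ and $w_aR_a''$ are $O(\sigma/s)$.

Let $\tilde L$ be obtained from $L$ by keeping only the terms $F_a$. Then $\tilde L\le L$, with equality at $\gamma$, and $\tilde L$ is $C^2$ along each curve near $\theta$. Stationarity gives $\tilde L'=\sum w_a(\log F_a)'=0$, so
$$\Big|\sum_aw_ae_a\Big|\le Cn\sigma/s\le Cs^{-7/8}.\tag{3.4}$$
At a local maximizer, also
$$0\ge\tilde L''=\sum_aw_a(\log F_a)''+\sum_{\{a,a'\}}w_aw_{a'}\{(\log F_a)'-(\log F_{a'})'\}^2,$$
where the last sum is over pairs in a common row. The first sum is $O(n\sigma/s)$. Moreover $w_{a^*}w_{a^\circ}\ge(m\sigma)^{-2}$, and both of these terms have $R_a\le\sigma$. Hence, at a local maximizer,
$$|e_{a^*}-e_{a^\circ}|\le C(n\sigma^3/s)^{1/2}\le Cs^{-1/4}.\tag{3.5}$$

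*Step 2: reduction to boundedly many rows.* From now on take $s=s_0$. The set $S=\{a:w_a\ge1/s\}$ contains all active terms. Each $a\in S$ has $R_a\le s$, and by (3.3),
$$\log f_i=e_a\cdot u-Q_a+O(\log s)\qquad\text{for }a\in S\text{ in row }i.\tag{3.6}$$
A *weighting* is a nonnegative vector indexed by $S$ whose sum in each row is one. Move the weight of each term outside $S$ to the heaviest term of its row. This gives a weighting $w^1$. By (3.4), the vector $\xi=\sum w_a^1e_a$ satisfies $|\xi|\le Cs^{-7/8}$.

Let $a^\dagger=a^\circ$ if $\gamma$ is a local maximizer, and $a^\dagger=a^*$ otherwise. In the polytope of weightings with $\sum w_ae_a=\xi$, choose a vertex $w^2$ maximizing the coordinate $a^\dagger$. There are $n+1+r$ equality constraints, so $w^2$ has at most $n+1+r$ positive coordinates. It therefore splits its weight in at most $r$ rows.

Call $a\in S$ *large* if $e_{a\kappa}\cdot u>0$ for some $\kappa$. By (ii) and (3.2), large terms occur in at most $v+1$ rows. Only finitely many sign patterns are possible on $E^r$. So there is a vector $z$, from a fixed finite set, such that $e\cdot z$ and $e\cdot u$ have the same sign for all $e\in E^r$. If $a\in S$ is not large and $e_a\ne0$, then (ii) and $\lambda_\kappa\ge1/C$ give $e_a\cdot z\le-1/C$.

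Since $\sum w_a^2e_a\cdot z=\xi\cdot z\ge-C$, these last terms have bounded total weight under $w^2$. It follows that $w^2$ charges terms with $e_a\ne0$ in only boundedly many rows. Let $I$ consist of these rows, row $0$, the row of $a^*$, and $I_0$. Then $|I|\le C$ and
$$\sum_{a\text{ in the rows of }I}w_a^2e_a=\xi.\tag{3.7}$$

*Step 3: local maximizers.* The bounds (3.4) and (3.5) hold at every level $s\ge s_0$. Lemma 3.5 gives
$$\sum_aw_ae_a\cdot u=O(1),\qquad(e_{a^*}-e_{a^\circ})\cdot u=O(1).$$
The second relation, (3.3) and $w_{a^*}\ge1/(m\sigma^2)$ imply $Q_{a^\circ}\ge\sigma-C\log s$.

The first relation survives the passage from $w$ to $w^1$. Indeed, let $a\notin S$, and let $a'$ be the heaviest term of its row. Then $w_a<1/s$ and $w_aR_a\le w_a^{1/2}$, so (3.3) gives
$$w_a|(e_a-e_{a'})\cdot u|\le w_a(R_a+\sigma+|\log w_a|+C\log s)\le Cs^{-1/2}.$$
There are $O(n)$ terms, and hence $\xi\cdot u=O(1)$.

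Average (3.6) with the weights $w^2$ and sum over $I$. Using (3.7), $Q_a\ge0$ and $w_{a^\circ}^2\ge1/m$,
$$\sum_{i\in I}\log f_i\le-\sigma/m+C\log(M\sigma)\le C'\log M.$$

*Step 4: other stationary points when $k=0$.* Now every $e_a$ lies in $E^r$. Consider the system $\sum w_ae_a=0$ for weightings of the rows of $I$. Up to relabeling, it is one of finitely many systems. By (3.7), $w^2$ solves it with residual $O(s^{-7/8})$. For each infeasible system the residual is bounded away from zero, by compactness. So this system is feasible once $M$ exceeds a constant.

By Hoffman's (1952) bound, the distance to the solution set of a feasible linear system is at most a constant times the residual. Since $w_{a^*}^2\ge1/(m\sigma^2)\ge s^{-1/4}$, there is an exact solution with positive weight on $a^*$, again once $M$ exceeds a constant. Some vertex $w^3$ of the solution polytope then has $w_{a^*}^3>0$. There are only finitely many possible vertices, so $w_{a^*}^3\ge1/C$. Averaging (3.6) with $w^3$ gives
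$$\sum_{i\in I}\log f_i\le-(\sigma-1)/C+C\log(M\sigma)\le C'\log M.\qquad\square$$

**4. Consistency.** Two lemmas show that a random sample meets the hypotheses of Theorem 3.6. Constants may now depend on $\varepsilon$, but not otherwise on $P$. The exceptional events used below are projections of Borel sets, and so are universally measurable.

LEMMA 4.1. *Assume (2.2), and let finitely many tests be given. For $n\ge2$ and $0<\delta<1$, the sample is $M$-regular with probability at least $1-\delta$ whenever $M\ge(nK/\delta)^C$.*

PROOF. Identifying arguments of a test produces another test, so it suffices to consider distinct indices. Let $B$ have $j$ arguments, and put $d=qj$. Let $\psi(s)$ be the supremum of $\inf_T|B|$ over closed cubes $T\subset[-s,s]^d$ of side $s^{-d}$. A finite grid meets all these cubes, so $\psi$ is finite. It is also definable and nondecreasing. Hence, for some $N$, $\psi(s)<s^N$ for all $s\ge2$.

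The set $T_0=\{y\in[-s,s]^d:B(y)>s^N\}$ thus contains no such cube. Let $T_l$ consist of the points from which the segment of length $s^{-d}$ in the $l$th coordinate direction lies in $T_{l-1}$. Then $T_d$ is empty. Each line in that direction meets $T_{l-1}$ in boundedly many intervals, so $T_{l-1}\setminus T_l$ has volume at most $Cs^{-d}(2s)^{d-1}$. Therefore $T_0$ has volume at most $C/s$.

The inequalities of Hölder and Markov now give
$$P\{B(X_1,\dots,X_j)>s^N\}\le K^j(C/s)^{\varepsilon/(1+\varepsilon)}+jKs^{-\varepsilon}.$$
Take $s^N=M$, and sum over the tests and the at most $n^j$ tuples. □

LEMMA 4.2. *Let a Borel family of sets have VC dimension at most $v$. The probability that some member of $P$-measure at most $\alpha$ contains all of $X_1,\dots,X_{v+1}$ is at most $C_v\alpha$.*

PROOF. Assume $0<\alpha\le1/2$, and draw $j=\lfloor1/(2\alpha)\rfloor$ further observations. If such a member exists, then with conditional probability at least $1/2$ it contains none of them. The family then picks out exactly the first $v+1$ of the $j+v+1$ observations. By symmetry and Sauer's lemma, this has probability at most
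$$(j+v+2)^v\Big/\binom{j+v+1}{v+1}=O(1/j).\qquad\square$$

The main result can now be proved.

THEOREM 4.3. *Let the model be tame and let $P$ satisfy (2.2). There is a constant $C$, depending only on the model, the penalty and $\varepsilon$, such that the following holds for $n\ge2$ and $0<\delta<1$. On an event of probability at least $1-\delta$,*
$$L(\gamma)-\sum_{i=1}^n\log f_*(X_i)\le-nh^2(\gamma)+C\log(nK/\delta)\tag{4.1}$$
*for every local maximizer $\gamma$. If $k=0$, then (4.1) holds on the same event for every stationary point.*

PROOF. Take $M=(nK/\delta)^{C_1}$, with $C_1$ to be chosen. Define
$$\rho_\gamma=\min\Big\{M,\ \max\big(1/M,\ \sqrt{f(\cdot\,;\gamma)/f_*}\big)\Big\}.$$
By (T3), the sets
$$\{f(\cdot\,;\gamma)>M^2f_*\},\qquad\{\rho_\gamma-\rho_{\gamma'}>M^{-2}\}\tag{4.2}$$
are preimages of members of a fixed o-minimal family under $x\mapsto(x,f_*(x))$. Their VC dimension is therefore bounded independently of $M$ and $P$. The same is true for the subgraphs of the $\rho_\gamma$. Let $v$ bound these dimensions and that of the family $W(\theta,s,t)$.

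*Verification of (3.2).* Condition (T2) at the vertices $\nu^\kappa$ gives $\omega(W(\theta,s,t))\le Ce^s/t$. Thus $P(W(\theta,s,t))\to0$ as $t\to\infty$, uniformly in $\theta$. For $y=(y_1,\dots,y_{v+1})$, let $\psi(y,s)$ be the supremum of the $t>0$ for which some $W(\theta,s,t)$ contains every $y_i$.

By Lemma 4.2, almost surely $\psi(X_1,\dots,X_{v+1},s)$ is finite for every integer $s$, and so for every $s$ by monotonicity. On the definable set of $y$ where this holds, Lemma 3.1(b) gives $\psi\le B(y)s^N$. Add $B$, extended by zero, to the tests, and put $N_0=N+1$. Then almost every $M$-regular sample satisfies (3.2). Add also the tests of Theorem 3.6.

*The truncated likelihood.* A VC-subgraph class bounded by $M$ has an $L_1(P)$-net of radius $\alpha<1$ with at most $C(M/\alpha)^C$ members (van der Vaart and Wellner, 1996, Theorem 2.6.7). Choose such a net among the $\rho_\gamma$, with $\alpha=M^{-3}$. If $C_1$ is large enough, then with probability at least $1-\delta$ all of the following hold:

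- The sample is $M$-regular and satisfies (3.2), by Lemma 4.1.
- Every $f_*(X_i)$ is at least $1/M$, by (2.2).
- Every set in (4.2) of probability at most $1/M$ contains at most $v$ observations. By Lemma 4.2, this fails with probability at most $Cn^{v+1}/M$.
- Every member $\rho_{\gamma'}$ of the net satisfies $\prod_i\rho_{\gamma'}(X_i)\le M^C(E\rho_{\gamma'})^n$, by Markov's inequality and a union bound.

Given $\gamma$, let $\rho_{\gamma'}$ be a nearest member of the net. Both sets in (4.2) then have probability at most $1/M$. Outside the second set, $\rho_\gamma\le(1+1/M)\rho_{\gamma'}$, and everywhere $\rho_\gamma\le M^2\rho_{\gamma'}$. Also $E\rho_{\gamma'}\le1-h^2(\gamma)/2+2/M$. Since $M\ge n$,
$$\prod_{i=1}^n\rho_\gamma(X_i)^2\le M^Ce^{-nh^2(\gamma)}\qquad\text{for all }\gamma\in\Gamma.\tag{4.3}$$

*Removal of the truncation.* Let $\gamma$ be as in the statement. Let $I_0$ index the at most $v$ observations in the first set of (4.2), and take $I$ from Theorem 3.6. For $i\notin I$, $f_i/f_*(X_i)\le\rho_\gamma(X_i)^2$. Using $f_*(X_i)\ge1/M$ and $\rho_\gamma\ge1/M$ at the remaining indices,
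$$\frac{e^{L(\gamma)}}{\prod_{i=1}^nf_*(X_i)}\le M^{3|I|}\prod_{i\in I}f_i\ \prod_{i=1}^n\rho_\gamma(X_i)^2\le M^Ce^{-nh^2(\gamma)}.\qquad\square$$

THEOREM 4.4. *Let the model be tame and assume (2.2). Suppose that $f_*=f(\cdot\,;\gamma^0)$ for some $\gamma^0=(\theta^0,\nu^0)\in\Gamma$ with $\pi(\theta^0)>0$.*

(a) *Almost surely, every sequence of local maximizers $\gamma_n$ with $L(\gamma_n)\ge L(\gamma^0)-O(\log n)$ satisfies $h^2(\gamma_n)=O(n^{-1}\log n)$. If $k=0$, the same holds for stationary points.*

(b) *Suppose also that $h$ is continuous, that $\{h\le\alpha\}$ is compact for some $\alpha>0$, and that $\pi$ and every $f(x;\cdot)$ are continuous on this set. Then almost surely, for all large $n$, a highest local maximizer $\hat\gamma_n$ exists. If $k=0$, it is also a highest stationary point. Any such sequence satisfies $h^2(\hat\gamma_n)=O(n^{-1}\log n)$, and its distance to $\{h=0\}$ tends to zero.*

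PROOF. (a) Take $\delta=n^{-2}$ in Theorem 4.3 and use the Borel–Cantelli lemma.

(b) Cover $\{h\le\alpha/2\}$ by finitely many sets, each the intersection of $\Gamma$ with a closed box and each contained in $\{h<\alpha\}$. These sets are compact, and each defines a tame submodel. Let $\hat\gamma_n$ maximize $L$ on their union $\Gamma'$. It maximizes $L$ in one of the submodels, and $L(\hat\gamma_n)\ge L(\gamma^0)$. Theorem 4.3 does not require the truth to lie in the submodel, so as in (a) it gives $h^2(\hat\gamma_n)=O(n^{-1}\log n)$.

Eventually $\hat\gamma_n$ lies in the open set $\{h<\alpha/2\}$, and so is a local maximizer on $\Gamma$. By Theorem 4.3, every local maximizer at least as high also lies in $\Gamma'$ for large $n$, and therefore cannot be higher. When $k=0$, the same applies to stationary points. The last assertion follows from compactness. □

Part (b) applies to $m$-component normal mixtures, and to Student mixtures with degrees of freedom in a compact subinterval of $(0,\infty)$, whenever the true mixture has $m$ distinct components of positive weight. The set $\Theta$ may be the whole natural parameter space, or any relatively closed definable subset containing $\theta^0$.

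To check compactness, take parameters along which $h\to0$. Along a subsequence, each weighted component converges vaguely to zero, to a singular measure, or to a weighted member of the family with convergent parameters. The limits sum to $P$, so there is no singular part. Identifiability (Yakowitz and Spragins, 1968; Holzmann, Munk and Gneiting, 2006) then forces convergence to a relabeling of $\gamma^0$. Hence $\{h\le\alpha\}$ is compact for small $\alpha$. Wherever the usual local theory makes consistent roots efficient, the highest local maximizer is consequently efficient.

Neither the logarithm nor polynomial boundedness can be removed. The example in part (b) below is essentially Neal's (2008).

THEOREM 4.5. (a) *There are a tame model, whose members satisfy (2.2) with common constants, and a constant $c>0$ such that, for large $n$, every estimator has squared Hellinger error at least $cn^{-1}\log n$ with probability at least $1/2$ under some member.*

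(b) *In every o-minimal structure that is not polynomially bounded, there is a constrained normal mixture satisfying (T1)–(T3) and (2.2) whose highest local maximizer exists almost surely and is inconsistent.*

PROOF. Let $\varphi$ be the standard normal density.

(a) Take $f=(1-\alpha)\varphi(x)+\varphi((x-\mu)/\alpha)$, with $0<\alpha\le1/2$ and $0\le\mu\le1$. These densities are bounded by one and satisfy (2.2) uniformly with $\varepsilon=1/2$. Their $\chi^2$ divergence from $\varphi$, and hence their Kullback–Leibler divergence, is $O(\alpha)$.

Fix $\alpha=c_1n^{-1}\log n$, and let $\mu$ run over a grid of spacing $4\alpha$. Two of the resulting densities differ by at least $\varphi(1)-\varphi(3)$ on an interval of length $2\alpha$. Their squared Hellinger distance is therefore at least a constant times $\alpha$. There are at least $1/(4\alpha)$ of them, and Fano's inequality gives the result when $c_1$ is small.

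(b) Such a structure defines the exponential function (Miller, 1994). Consider
$$\tfrac12N(0,1)+\tfrac12N(\theta,\tau^2),\qquad\tau=\exp(-1/\theta^2),\quad0<\theta\le1,$$
with true value $\theta=1$. The function $L(\theta)-\sum\log(\varphi(X_i)/2)$ is positive and continuous, and almost surely tends to zero as $\theta\to0$. So it attains its maximum.

On each interval $[c,1]$ this function is almost surely $O(n)$. The smallest positive observation is eventually at most $n^{-2/3}$, and at that value of $\theta$ the function is at least $n^{4/3}$. The maximizer therefore tends to zero, and half of the fitted mass concentrates at the origin. □

**5. Concluding remarks.** Constraints such as Hathaway's keep an algorithm away from the singularities of the likelihood. In the setting of Theorem 4.4(b), they are not needed to make the highest local maximizer consistent. When definable constraints containing the truth are imposed, no new consistency proof is needed either, since Theorem 4.4(a) covers maximizers on the boundary. By Theorem 4.5(b), among o-minimal structures it is exactly the polynomially bounded ones for which these conclusions hold for all models of the form (2.1).

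The results are statistical. They do not say how to find the highest local maximizer, or that lower ones disappear, and the constant in (4.1) is not explicit. Absolute continuity of the data is used essentially.

Several questions remain. Does (4.1) hold at joint saddle points when exponents are unknown? Which conditions permit unbounded exponents, or exponents inside $Q_j$ as in the Weibull family? And for a given mixture model, what is the smallest possible coefficient of $\log n$? The last question bears directly on the use of BIC at local maximizers.
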